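\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sgn}{\mathtt{sgn}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\TT}{\boldsymbol{\mathcal{T}}}
\newcommand{\TX}{\boldsymbol{\mathcal{X}}}
\newcommand{\tod}{\overset{\mathcal{D}}{\to}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
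\newtheorem{remark}[thm]{Remark}

\begin{document}

\begin{frontmatter}

\title{Simpler Proofs for Count Sketch Based Locality Sensitive Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Verma and Pratap replace the Gaussian matrix in the locality sensitive hash
functions E2LSH and SRP by a count sketch (CS) or a higher order count sketch
(HCS). Their main result asserts that this does not change the collision
probabilities as the input dimension grows. This work gives a short proof for
CS-E2LSH and CS-SRP. Once the assignment of coordinates to buckets is fixed,
the buckets are exactly independent, and each of them is handled by
Chebyshev's inequality and a product of cosines. The proof covers the whole
original range of the hashcode size $m$, under a weaker assumption on the
data. It also yields the collision probability $(\gamma+o(1))^m$, where
$\gamma$ is the Gaussian value for one coordinate. For HCS-E2LSH and HCS-SRP
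we show that the assertion is false as stated, and we prove it under a
condition on the unfoldings of the input.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Locality sensitive hashing (LSH)~\cite{im} answers approximate nearest
neighbor queries by storing points in hash tables in which close points
collide more often than distant ones. Two standard families are
E2LSH~\cite{datar} for Euclidean distance and sign random projection
(SRP)~\cite{charikar} for cosine similarity. Both multiply a point of $\R^d$
by an $m\times d$ Gaussian matrix and round the entries. The rows are
independent, so if one entry of the hashcode collides with probability
$\gamma$, the whole hashcode collides with probability $\gamma^m$.

Verma and Pratap~\cite{vp} lower the cost of a hashcode from $O(md)$ to $O(d)$
by using a count sketch~\cite{cs} or a higher order count sketch~\cite{hcs}.
Their main result is that the formulas $\gamma$ and $\gamma^m$ remain valid as
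$d\to\infty$. It is stated for count sketch in their Theorems~17 and~29, and
for higher order count sketch in their Theorems~23 and~35. The obstacle is
that the rows of a sketch are dependent. For count sketch, they apply
Lyapunov's central limit theorem in dimensions $1$, $2$, $m$ and $2m$, invert
the covariance matrices, and obtain independence by factoring the limiting
densities.

Our idea is to obtain independence first. The rows of a count sketch are
linked only through the function $h$ that assigns coordinates to buckets.
Given $h$, different buckets use different random signs, so the collision
probability is exactly a product of $m$ factors. For a typical $h$, every
bucket holds about a $1/m$ share of the squared norms and of the inner product
of the two inputs, and this makes every factor close to $\gamma$. Our
contributions are the following.
\begin{itemize}[noitemsep,topsep=4pt]
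\item We prove the theorems for CS-E2LSH and CS-SRP together
(Theorem~\ref{thm:main}). The argument consists of
Lemmas~\ref{lem:balanced} and~\ref{lem:bucket} and one multiplication. The
moment and growth conditions of~\cite{vp} are replaced by their consequence
$m\|\x\|_\infty=o(\|\x\|)$.
\item When $m\to\infty$, the collision probability and $\gamma^m$ both tend to
zero. The same proof shows that they do so at the same exponential rate
(Corollary~\ref{cor:rate}).
\item We give counterexamples to the theorems for HCS-E2LSH and HCS-SRP
(Theorem~\ref{thm:false}), and we prove corrected versions
(Theorem~\ref{thm:hcs}).
\end{itemize}

\emph{We stress that the two higher order theorems of~\cite{vp} cannot be
proved as stated, and that our replacement needs a different hypothesis on the
data.} The two count sketch theorems are proved in full, with the conventions
recorded in Section~\ref{sec:assume}.

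\section{Related work}

We describe the earlier analyses and the ideas that we borrow.
Table~\ref{tab:compare} compares the count sketch arguments.

\paragraph{\textbf{Count sketch}}
Dubey \textit{et al.}~\cite{dubey} proposed SRP with a count sketch matrix
before~\cite{vp}, and also justified it by asymptotic normality. Ahfock
\textit{et al.}~\cite{ahfock} proved a central limit theorem for the count
sketch of a data matrix, with the sketch size fixed. Like~\cite{vp}, they take
a limit of all buckets jointly. Our count sketch proof takes the limit of only
one bucket, so a growing $m$ needs no separate treatment.

The device of conditioning on a hash function with well-behaved buckets comes
from the sparse Johnson--Lindenstrauss transform of Dasgupta
\textit{et al.}~\cite[Definition~5 and Lemma~6]{dks}, who bound the bucket
weights from above by Bernstein's inequality. We use a two-sided form of it and
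apply it to collision probabilities. Expanding a product of cosines is the
classical proof of the central limit theorem for random signs. Minton and
Price~\cite{mp} used Fourier transforms to study count sketch with fully
random hash functions.

\paragraph{\textbf{Higher order count sketch}}
This sketch is a Kronecker product of count sketches~\cite{hcs}. Jin
\textit{et al.}~\cite{jkw} observed that rank one inputs are particularly hard
for Kronecker embeddings, and our counterexamples are of this kind. The
condition in our corrected theorem is a contraction condition of the type
known from central limit theorems for multilinear forms~\cite{dejong,npr}. We
give a direct proof that does not use those theorems. Its moment bound
(Lemma~\ref{lem:moment}) is a count sketch analogue of the partial trace
bounds of Meyer and Avron~\cite{ma}.

\begin{table}[ht]
\centering
\caption{Analyses of the count sketch of a pair of vectors.}
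\label{tab:compare}
\vspace{0.1cm}
\small
\begin{tabular}{llcl}
\toprule
\textbf{Work} & \textbf{Range of $m$} & \textbf{Limit taken in} &
\textbf{Independence}\\
\midrule
\cite{ahfock} & fixed & $\R^{2m}$ & in the limit\\
\cite{vp} & $o\big(d^{\delta/(2(2+\delta))}\big)$ & $\R^{2m}$ & in the limit\\
Theorem~\ref{thm:main} & $o(\|\x\|/\|\x\|_\infty)$ & $\R^2$ & exact, given $h$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Background}

We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix
or tensor, and $\langle\cdot,\cdot\rangle$ for the corresponding inner
product. Limits are taken as $d\to\infty$, and the inputs and parameters may
depend on $d$. A \emph{$\rho$-normal pair} is a jointly Gaussian pair $(Z,Z')$
of standard normal variables with correlation $\rho\in[-1,1]$.

\subsection{E2LSH and SRP}

\begin{definition}[\cite{datar,charikar}]\label{def:hash}
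Let $\A$ be a random $m\times d$ matrix and $w>0$. Let $b_1,\ldots,b_m$ be
uniform on $[0,w]$, independent of each other and of $\A$. For $l\in[m]$, put
\[
g(\p)_l=\left\lfloor\frac{(\A\p)_l+b_l}{w}\right\rfloor,
\qquad
\xi(\uu)_l=\sgn\big((\A\uu)_l\big),
\]
where $\sgn(x)=1$ for $x>0$ and $\sgn(x)=0$ otherwise.
\end{definition}

Independent standard normal entries in $\A$ give E2LSH and SRP. A randomly
shifted grid of width $w$ puts two numbers at distance $t$ in the same cell
with probability $\max(1-t/w,0)=\Pr[t\le b_l]$. Hence, with $R=\|\p-\q\|>0$
and $\uu=(\p-\q)/R$, every $I\subseteq[m]$ satisfies
\begin{equation}\label{eq:grid}
\Pr\big[g(\p)_l=g(\q)_l\ \forall l\in I\mid\A\big]
=\Pr\big[|(\A\uu)_l|\le b_l/R\ \forall l\in I\mid\A\big].
\end{equation}
In particular, one entry of E2LSH collides with probability
\begin{equation}\label{eq:pR}
p(R)=\Pr\big[|Z|\le b_1/R\big]
=\int_0^w\frac1R\,f\Big(\frac tR\Big)\Big(1-\frac tw\Big)\,dt,
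\end{equation}
where $f$ is the density of $|Z|$. For SRP, a $(\cos\theta)$-normal pair with
$\theta\in[0,\pi]$ satisfies~\cite{charikar}
\begin{equation}\label{eq:angle}
\Pr\big[\sgn(Z)=\sgn(Z')\big]=1-\theta/\pi.
\end{equation}

\subsection{Count Sketch and Higher Order Count Sketch}

\begin{definition}[\cite{cs,hcs}]\label{def:sketch}
Let $h:[d]\to[m]$ and $s:[d]\to\{\pm1\}$ be independent, uniformly random
functions. The scaled count sketch matrix $\A$ is given by
\[
(\A\x)_l=\sqrt m\sum_{j:\,h(j)=l}s(j)\,x_j .
\]
For $d=d_1\cdots d_N$ and $m=m_1\cdots m_N$, the scaled higher order count
sketch matrix is $\A_1\otimes\cdots\otimes\A_N$, where the $\A_k$ are
independent scaled count sketch matrices of sizes $m_k\times d_k$.
\end{definition}

With the first matrix, Definition~\ref{def:hash} gives CS-E2LSH and CS-SRP.
With the second, it gives HCS-E2LSH and HCS-SRP.

\subsection{Assumptions}\label{sec:assume}

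The proofs in~\cite{vp} write $\E[|x_j|^a]$ for the average
$\frac1d\sum_j|x_j|^a$. For count sketch they use, with positive constants
$\delta,c_1,c_2$,
\begin{equation}\label{eq:vp}
\frac1d\sum_j x_j^2\ge c_1,\qquad
\frac1d\sum_j|x_j|^{2+\delta}\le c_2,\qquad
m=o\Big(d^{\frac{\delta}{2(2+\delta)}}\Big).
\end{equation}

\begin{definition}
A nonzero vector $\x\in\R^d$ is \emph{flat} if $m\|\x\|_\infty/\|\x\|\to0$.
\end{definition}

Condition~\eqref{eq:vp} implies flatness, because it gives
\[
\frac{\|\x\|_\infty}{\|\x\|}\le\frac{(c_2d)^{1/(2+\delta)}}{(c_1d)^{1/2}}
=O\Big(d^{-\frac{\delta}{2(2+\delta)}}\Big).
\]
The distance $R$, the width $w$ and the angle $\theta$ between the inputs are
treated in~\cite{vp} as given numbers. We let them vary with $d$, assuming
throughout that $R/w$ and $\theta$ stay bounded away from $0$. (If $R=0$ or
$\theta=0$, the hashcodes coincide and there is nothing to prove.)

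\begin{remark}
Three conventions are needed to make the statements of~\cite{vp} precise, and
none can be dropped.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=4pt]
\item \emph{The functions $h$ and $s$ are fully random.} The definitions
in~\cite{vp} mention $2$-wise independence, but the proofs apply Lyapunov's
theorem, which requires full independence. For $m=1$ and $d=2^n$, a random
affine function on $\mathbb F_2^n$ gives $2$-wise independent signs, and the
sketch of the all-ones vector is then $0$ with probability $1-1/d$.
\item \emph{Each entry has its own offset $b_l$}, as in E2LSH. With a shared
offset, the product formula fails even for Gaussian $\A$. Indeed, for
$\q=\mathbf 0$ and $m\ge2$ the collision probability is
$\E[\varphi(b)^m]>(\E[\varphi(b)])^m$, where
$\varphi(b)=\Pr[0\le RZ+b<w\mid b]$.
\item \emph{For Euclidean distance, the assumption on the data applies to
$\p-\q$.} If $m=1$ and $\p-\q=(w,0,\ldots,0)$, the points never collide,
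however flat $\p$ and $\q$ are.
\end{enumerate}
\end{remark}

\subsection{Convergence in distribution}

The only limit theory that we use is the following.

\begin{thm}[{\cite[Chapter~2]{vdv}}]\label{thm:weak}
Let $\mathbf X_d$ and $\mathbf X$ be random vectors of one fixed dimension. If
the characteristic functions of $\mathbf X_d$ converge pointwise to that of
$\mathbf X$, then $\mathbf X_d\tod\mathbf X$. Convergence in distribution is
preserved by continuous maps, and it implies the following.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=4pt]
\item If the distribution function of $\mathbf X$ is continuous, the
distribution functions converge uniformly.
\item $\Pr[\mathbf X_d\in D]\to\Pr[\mathbf X\in D]$ for every Borel set $D$
with $\Pr[\mathbf X\in\partial D]=0$.
\end{enumerate}
\end{thm}

\section{Analysing CS-E2LSH and CS-SRP}\label{sec:cs}

\subsection{Analysis Using Balanced Buckets}

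Here $\A$ is the scaled count sketch matrix. Lemma~\ref{lem:balanced} shows
that a typical $h$ divides the inputs evenly among the buckets,
Lemma~\ref{lem:bucket} treats one bucket, and Theorem~\ref{thm:main}
multiplies over the buckets. Let $\uu,\vv$ be flat unit vectors, so that
\[
\varepsilon:=m\max(\|\uu\|_\infty,\|\vv\|_\infty)\to0 .
\]

\begin{definition}
The function $h$ is \emph{balanced} if, for all $l\in[m]$ and
$\x,\y\in\{\uu,\vv\}$,
\begin{equation}\label{eq:balanced}
\Big|\,m\sum_{j:\,h(j)=l}x_jy_j-\langle\x,\y\rangle\Big|\le\sqrt\varepsilon .
\end{equation}
\end{definition}

\begin{lem}\label{lem:balanced}
The function $h$ is balanced with probability at least $1-3\varepsilon$.
\end{lem}

\begin{proof}
The sum over $j$ of the independent variables $m\,x_jy_j\mathbf 1[h(j)=l]$ has
mean $\langle\x,\y\rangle$ and variance at most
$m\sum_jx_j^2y_j^2\le\varepsilon^2/m$. By Chebyshev's inequality, each of the
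at most $3m$ conditions~\eqref{eq:balanced} fails with probability at most
$\varepsilon/m$.
\end{proof}

In the next lemma only the signs are random.

\begin{lem}\label{lem:bucket}
Suppose that $\langle\uu,\vv\rangle\to\rho$. For each large $d$, fix any
balanced $h$ and any $l\in[m]$. Then $\big((\A\uu)_l,(\A\vv)_l\big)$ converges
in distribution to a $\rho$-normal pair.
\end{lem}

\begin{proof}
Fix $t,t'\in\R$, and put $z_j=\sqrt m\,(tu_j+t'v_j)$ for the indices $j$ with
$h(j)=l$. Then $\max_j|z_j|\to0$ by flatness, and
$\sum_jz_j^2\to\sigma^2:=t^2+2\rho tt'+t'^2$ by~\eqref{eq:balanced}. Since
$\log\cos z=-(\frac12+o(1))z^2$ as $z\to0$,
\[
\E\Big[e^{\ii(t(\A\uu)_l+t'(\A\vv)_l)}\Big]=\prod_j\cos z_j\to e^{-\sigma^2/2}.
\]
The limit is the characteristic function of a $\rho$-normal pair.
\end{proof}

We can now prove the main result. Its cases $|I|=1$ and $I=[m]$ contain
Theorems~17 and~29 of~\cite{vp}.

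\begin{thm}\label{thm:main}
Consider either of the following settings.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=4pt]
\item The vector $\p-\q$ is flat and has norm $R$, $E_l$ is the event
$g(\p)_l=g(\q)_l$, and $\gamma=p(R)$.
\item The vectors $\uu,\vv$ are flat and form the angle $\theta$, $E_l$ is the
event $\xi(\uu)_l=\xi(\vv)_l$, and $\gamma=1-\theta/\pi$.
\end{enumerate}
Then, for every nonempty $I\subseteq[m]$, which may depend on $d$,
\[
\Pr\Big[\bigcap_{l\in I}E_l\Big]=\gamma^{|I|}+o(1).
\]
\end{thm}

\begin{proof}
In (a), put $\uu=\vv=(\p-\q)/R$. In (b), scale $\uu$ and $\vv$ to unit length.
Let $\eta$ be the maximum of $|\Pr[E_l\mid h]-\gamma|$ over balanced $h$ and
$l\in[m]$. We apply Lemma~\ref{lem:bucket} to a maximizing pair $(h,l)$ to see
that $\eta\to0$. In (a), this follows from~\eqref{eq:grid}, \eqref{eq:pR} and
Theorem~\ref{thm:weak}(i). In (b), we may pass to subsequences on which
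$\theta$ converges. It then follows from~\eqref{eq:angle} and
Theorem~\ref{thm:weak}(ii), since the boundary of
$\{(x,y):\sgn(x)=\sgn(y)\}$ lies in the coordinate axes.

Given $h$, the events $E_l$ depend on disjoint sets of signs and offsets.
Therefore
\begin{equation}\label{eq:product}
\Pr\Big[\bigcap_{l\in I}E_l\,\Big|\,h\Big]=\prod_{l\in I}\Pr[E_l\mid h].
\end{equation}
For balanced $h$, each of the $r=|I|$ factors is within $\eta$ of $\gamma$.
Averaging over $h$ and using Lemma~\ref{lem:balanced}, we get
\[
\Big|\Pr\Big[\bigcap_{l\in I}E_l\Big]-\gamma^r\Big|
\le r(\gamma+\eta)^{r-1}\eta+3\varepsilon .
\]
As $\gamma$ is bounded away from $1$, the factor $r(\gamma+\eta)^{r-1}$ is
bounded for large $d$, and the right side tends to $0$.
\end{proof}

\subsection{Extension to Long Hashcodes}

The proof of the count sketch theorems is now complete. Replacing Chebyshev's
inequality by Bernstein's gives a conclusion that stays informative when
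$\gamma^m\to0$.

\begin{cor}\label{cor:rate}
In both settings of Theorem~\ref{thm:main}, the probability
$P=\Pr[E_1\cap\cdots\cap E_m]$ satisfies $P=(\gamma+o(1))^m$.
\end{cor}

\begin{proof}
Bernstein's inequality~\cite[Chapter~2]{blm} states that a sum of independent
centered variables, each at most $a$ in absolute value and with total variance
at most $V$, exceeds $t$ in absolute value with probability at most
$2\exp(-t^2/(2V+2at/3))$. In Lemma~\ref{lem:balanced} we may take
$a=V=\varepsilon^2/m$ and $t=\sqrt\varepsilon\le1$. So $h$ is unbalanced with
probability at most $6m\,e^{-m/(3\varepsilon)}\le\beta^m$, where
$\beta=6e^{-1/(3\varepsilon)}\to0$. By~\eqref{eq:product},
\[
(1-\beta^m)\max(\gamma-\eta,0)^m\le P\le(\gamma+\eta)^m+\beta^m .
\]
Hence $(1-\beta)(\gamma-\eta)\le P^{1/m}\le\gamma+\eta+\beta$ for large $d$.
\end{proof}

Thus, for a near pair and a far pair of flat inputs with fixed values
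$\gamma_1,\gamma_2\in(0,1)$, the LSH exponent $\log P_1/\log P_2$ tends to its
Gaussian value $\log\gamma_1/\log\gamma_2$.

\begin{remark}
Theorem~\ref{thm:main} cannot be strengthened to $P/\gamma^m\to1$, even
under~\eqref{eq:vp}. Let $(u_j,v_j)=(1,0)$ on half of the coordinates and
$(u_j,v_j)=(1/d,1)$ on the rest, so that $\gamma=\frac12+O(1/d)$ for SRP. Let
$S_l$ be the sum of the signs from the first half that fall in bucket $l$. If
$S_l=0$, the entries collide. Otherwise $\xi(\uu)_l$ is a fair bit independent
of $\xi(\vv)_l$. So $\Pr[E_l\mid h]=\frac12(1+\Pr[S_l=0\mid h])$, and
\eqref{eq:product} gives, for $2\le m\le d$,
\[
2^mP\ge m\Pr[S_1=0]
=\frac m{2\pi}\int_{-\pi}^{\pi}\Big(1-\frac{1-\cos t}m\Big)^{d/2}dt
=\Omega\big(m\sqrt{m/d}\,\big).
\]
For $m=\lfloor d^{2/5}\rfloor$, condition~\eqref{eq:vp} holds with
$\delta=10$, and $P/\gamma^m\to\infty$.
\end{remark}

\section{Correcting the Analysis of HCS-E2LSH and HCS-SRP}\label{sec:hcs}

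\subsection{Counterexamples Using Rank One Tensors}

Theorems~23 and~35 of~\cite{vp} assert the Gaussian collision probabilities
for $\A=\A_1\otimes\cdots\otimes\A_N$ whenever
\begin{equation}\label{eq:growth}
\sqrt m\,N^{4/5}=o\big(d^{(3N-8)/(10N)}\big).
\end{equation}
Their supporting results also ask for bounded entries and a positive second
moment. The following inputs meet all of these requirements.

\begin{thm}\label{thm:false}
Let $N=3$ and $d_1=d_2=d_3=n$, where $n\to\infty$ through multiples of $20$.
Fix $m_1,m_2,m_3$, so that~\eqref{eq:growth} holds, and fix an entry $l$.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=4pt]
\item Let $\q$ be the all-ones vector, $\p=2\q$ and $w=cR$. For every
sufficiently large constant $c$, the probability that $g(\p)_l=g(\q)_l$ has a
limit strictly larger than the constant $p(R)$.
\item There are $\uu,\vv\in\{\pm1\}^d$ with cosine similarity $1/8$ for which
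\[
\Pr[\xi(\uu)_l=\xi(\vv)_l]\to\frac12+\frac1{54},
\qquad\text{whereas}\qquad
1-\frac\theta\pi>\frac12+\frac1{8\pi}.
\]
Moreover, a pair in $\{\pm1\}^d$ with the smaller similarity $1/10$ has a
larger limiting collision probability.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\x_k,\y_k\in\{\pm1\}^n$ with $\langle\x_k,\y_k\rangle=\rho_kn$ for
constants $\rho_k$. Put $\uu=\x_1\otimes\x_2\otimes\x_3$ and
$\vv=\y_1\otimes\y_2\otimes\y_3$, whose cosine similarity is
$\rho_1\rho_2\rho_3$. For $l=(l_1,l_2,l_3)$ we have
$(\A\uu)_l=\prod_k(\A_k\x_k)_{l_k}$, and likewise for $\vv$.
Lemmas~\ref{lem:balanced} and~\ref{lem:bucket}, applied in each mode, give
\[
d^{-1/2}\big((\A\uu)_l,(\A\vv)_l\big)\tod(Z_1Z_2Z_3,\ Z_1'Z_2'Z_3'),
\]
where the $(Z_k,Z_k')$ are independent $\rho_k$-normal pairs.

(a) Let every $\x_k$ be the all-ones vector, so that $\uu=\p-\q$ and
$R=\sqrt d$. By~\eqref{eq:grid}, the collision probability tends to
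$1-\E[\min(|Z_1Z_2Z_3|,c)]/c$, while $p(R)=1-\E[\min(|Z|,c)]/c$. As
$c\to\infty$, the two expectations tend to $(2/\pi)^{3/2}$ and
$(2/\pi)^{1/2}$, and the first is smaller.

(b) By~\eqref{eq:angle}, the variable $Z_kZ_k'/|Z_kZ_k'|$ has mean
$\frac2\pi\arcsin\rho_k$. So the collision probability tends to
\[
\frac12+\frac12\prod_{k=1}^3\frac2\pi\arcsin\rho_k .
\]
For $\rho_1=\rho_2=\rho_3=\frac12$ this is $\frac12+\frac1{54}$, while
$1-\frac\theta\pi=\frac12+\frac1\pi\arcsin\frac18$. For
$(\rho_1,\rho_2,\rho_3)=(\frac1{10},1,1)$ it exceeds $\frac12+\frac1{10\pi}$,
which is larger than $\frac12+\frac1{54}$.
\end{proof}

\begin{remark}
The error in~\cite{vp} is in the degree of a dependency graph. Two tuples in
$[n]^N$ are joined when they agree in at least one position, so the degree is
$M=n^N-(n-1)^N-1$. The proofs use $M=N(n-1)$, which counts only the tuples
that differ in exactly one position. The criterion applied there requires at
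least $M=o(\sqrt d)$, and the true degree does not satisfy this.
\end{remark}

\subsection{Correction Using Unfoldings}

We now show that the collision formulas hold for inputs that are far from rank
one across every split of the modes. Lemma~\ref{lem:fourier} handles the first
mode, Lemma~\ref{lem:moment} controls the others, and Theorem~\ref{thm:hcs}
combines them.

For a tensor $\TX$ and a set $S$ of its modes, the \emph{unfolding} $\TX_S$ is
the matrix whose rows are indexed by the modes in $S$ and whose columns are
indexed by the others. Put $\Phi_S(\TX)=\|\TX_S\TX_S^{T}\|^2$, the sum of the
fourth powers of its singular values. Thus $\Phi_S(\TX)\le\|\TX\|^4$, with
equality for $S=\emptyset$.

\begin{definition}
Let $N\ge2$ and view a nonzero $\x\in\R^d$ as a $d_1\times\cdots\times d_N$
tensor. We call $\x$ \emph{spread} if $3^Nm\,\kappa(\x)\to0$, where
\[
\kappa(\x)=\max_{\emptyset\ne S\subsetneq[N]}\Phi_S(\x)/\|\x\|^4 .
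\]
\end{definition}

The first lemma is the usual characteristic function estimate behind
Lyapunov's theorem, written for one count sketch.

\begin{lem}\label{lem:fourier}
Let $\A$ be a scaled count sketch matrix, $\T\in\R^{m\times d}$ and
$0<\delta\le2$. Then
\[
\Big|\E\big[e^{\ii\langle\T,\A\rangle}\big]-e^{-\|\T\|^2/2}\Big|
\le m^{\delta/2}\sum_{l,j}|T_{lj}|^{2+\delta}.
\]
\end{lem}

\begin{proof}
Put $Y_j=\sqrt m\,T_{h(j)j}$ and $\sigma_j^2=\E[Y_j^2]=\sum_lT_{lj}^2$. The
two terms on the left are $\prod_j\E[\cos Y_j]$ and
$\prod_je^{-\sigma_j^2/2}$. Both $\cos y$ and $e^{-y^2/2}$ exceed $1-y^2/2$ by
an amount between $0$ and $\min(y^2,y^4)\le|y|^{2+\delta}$. Since
$\sigma_j^{2+\delta}\le\E[|Y_j|^{2+\delta}]$, the $j$-th factors differ by at
most $\E[|Y_j|^{2+\delta}]=m^{\delta/2}\sum_l|T_{lj}|^{2+\delta}$. All factors
lie in $[-1,1]$, so the products differ by at most the sum of these bounds.
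\end{proof}

\begin{remark}
Lemma~\ref{lem:fourier} also gives the intermediate normality statements for
count sketch in~\cite[Theorems~13, 15, 26 and~27]{vp}, which
Section~\ref{sec:cs} did not need. Normalize two vectors that satisfy the
moment bounds in~\eqref{eq:vp} to unit vectors $\uu,\vv$. We may assume
$\delta\le2$, since the bounds persist for smaller $\delta$. For
$\T=\bt\uu^T+\bt'\vv^T$ with $\|\bt\|,\|\bt'\|$ bounded, the lemma shows that
the characteristic function of $(\A\uu,\A\vv)$ is within
$O((m/d)^{\delta/2})$ of the Gaussian one. This tends to $0$ for all $m=o(d)$.
\end{remark}

Let $\ba_k$ be the matrix $\A_k$ viewed as a vector indexed by
$[m_k]\times[d_k]$. Definition~\ref{def:sketch} gives
$\E[\ba_k\ba_k^T]=\mathbf I$.

\begin{lem}\label{lem:moment}
Let $\TX$ be a fixed tensor, and let $J$ be a set of its modes such that mode
$k\in J$ is indexed by $[m_k]\times[d_k]$. Let $\y$ be obtained by contracting
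each mode $k\in J$ with $\ba_k$. Then
\[
\E\big[\|\y\|^2\big]=\|\TX\|^2,\qquad
\E\big[\|\y\|^4\big]\le\sum_{S\subseteq J}\Phi_S(\TX)\prod_{k\in S}(2m_k).
\]
\end{lem}

\begin{proof}
The identity follows from $\E[\ba_k\ba_k^T]=\mathbf I$. Let $h_k,s_k$ define
$\A_k$, and write $\alpha_j=(h_k(j),j)$. For a symmetric matrix $\B$,
\[
\ba_k^T\B\ba_k=\sum_jm_kB_{\alpha_j\alpha_j}
+\sum_{j<j'}2m_k\,s_k(j)s_k(j')B_{\alpha_j\alpha_{j'}} .
\]
The summands are uncorrelated. Their variances add up to at most $m_k$ times
the sum of the squared diagonal entries of $\B$, plus twice the sum of the
other squared entries. Hence
\begin{equation}\label{eq:quad}
\E\big[(\ba_k^T\B\ba_k)^2\big]\le(\Tr\,\B)^2+2m_k\|\B\|^2 .
\end{equation}
This holds for all $\B$, since symmetrizing preserves the quadratic form and
the trace and does not increase the norm.

Let $\TX'$ be the contraction of $\TX$ with $\ba_k$ in one mode $k\notin S$.
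Partition $\TX_{S\cup\{k\}}\TX_{S\cup\{k\}}^T$ into blocks according to the
indices of the modes in $S$. For each block $\B$, the corresponding entry of
$\TX'_S(\TX'_S)^T$ is $\ba_k^T\B\ba_k$, and that of $\TX_S\TX_S^T$ is
$\Tr\,\B$. Summing~\eqref{eq:quad} over the blocks gives
\[
\E[\Phi_S(\TX')]\le\Phi_S(\TX)+2m_k\Phi_{S\cup\{k\}}(\TX).
\]
Start from $\|\y\|^4=\Phi_\emptyset(\y)$ and apply this bound once for each
$k\in J$, conditioning on the vectors not yet averaged.
\end{proof}

The following theorem replaces Theorems~23 and~35 of~\cite{vp}.

\begin{thm}\label{thm:hcs}
Theorem~\ref{thm:main} holds for $\A=\A_1\otimes\cdots\otimes\A_N$ when
``flat'' is replaced by ``spread''.
\end{thm}

\begin{proof}
Define unit vectors $\uu,\vv$ as in the proof of Theorem~\ref{thm:main}. By
passing to subsequences, we may assume that $\langle\uu,\vv\rangle\to\rho$ and
that $|I|$ is constant or tends to infinity.

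First let $|I|=r$ be constant. Take $\bt,\bt'\in\R^m$ supported on $I$, whose
entries on $I$ do not depend on $d$. Then
\[
W:=\langle\bt,\A\uu\rangle+\langle\bt',\A\vv\rangle
=\langle\TT,\ba_1\otimes\cdots\otimes\ba_N\rangle,
\]
where the entry of $\TT$ at $((l_1,j_1),\ldots,(l_N,j_N))$ is
$t_{l_1\ldots l_N}u_{j_1\ldots j_N}+t'_{l_1\ldots l_N}v_{j_1\ldots j_N}$. Up
to the order of rows and columns,
$\TT_S=\bt_S\otimes\uu_S+\bt'_S\otimes\vv_S$. The quantity $\Phi_S^{1/4}$ is
the Schatten $4$-norm of the unfolding, and this norm is multiplicative under
Kronecker products. Therefore
\[
K:=\max_{\emptyset\ne S\subsetneq[N]}\Phi_S(\TT)
\le\big(\|\bt\|\kappa(\uu)^{1/4}+\|\bt'\|\kappa(\vv)^{1/4}\big)^4 .
\]
Put $C=\prod_{k\ge2}(1+2m_k)$. Since $m_1C\le3^Nm$ and the inputs are spread,
$m_1CK\to0$.

Contract the modes $2,\ldots,N$ of $\TT$ with $\ba_2,\ldots,\ba_N$ to get a
vector $\y$, so that $W=\langle\y,\ba_1\rangle$. Apply Lemma~\ref{lem:moment}
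to $\TT$, and to each slice $\TT^{\alpha}$ obtained by fixing the first index.
This gives
\[
\Var\big(\|\y\|^2\big)\le CK,\qquad
\sum_\alpha\E[y_\alpha^4]\le C\sum_\alpha\|\TT^\alpha\|^4\le CK,
\]
where the last step holds because the numbers $\|\TT^\alpha\|^2$ form the
diagonal of $\TT_{\{1\}}\TT_{\{1\}}^T$. Now apply Lemma~\ref{lem:fourier} with
$\delta=2$ to $\A_1$, conditionally on $\y$. As $\E[\|\y\|^2]=\|\TT\|^2$,
\begin{align*}
\Big|\E\big[e^{\ii W}\big]-e^{-\|\TT\|^2/2}\Big|
&\le m_1\sum_\alpha\E[y_\alpha^4]+\E\Big[\big|\|\y\|^2-\|\TT\|^2\big|\Big]\\
&\le m_1CK+\sqrt{CK}\to0 .
\end{align*}
Also $\|\TT\|^2\to\|\bt\|^2+2\rho\langle\bt,\bt'\rangle+\|\bt'\|^2$. So the
pairs $((\A\uu)_l,(\A\vv)_l)$, $l\in I$, converge jointly to $r$ independent
$\rho$-normal pairs. Setting (a) follows from~\eqref{eq:grid}, \eqref{eq:pR}
and Theorem~\ref{thm:weak}(i), and setting (b) from~\eqref{eq:angle} and
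Theorem~\ref{thm:weak}(ii).

Finally, let $|I|\to\infty$. Keeping only $r$ of the events shows that
$\limsup\Pr[\bigcap_{l\in I}E_l]\le(\limsup\gamma)^r$ for every $r$. Since
$\limsup\gamma<1$, both this probability and $\gamma^{|I|}$ tend to $0$.
\end{proof}

\begin{remark}
Spread vectors are plentiful. Let every $d_k$ equal $d^{1/N}$ and let $\x$ be
uniform on $\{\pm1\}^d$. If $\x_S$ has $a$ rows and $b$ columns, then
$\E[\Phi_S(\x)]=ab(a+b-1)$. Hence $\E[\kappa(\x)]\le2^{N+1}d^{-1/N}$. For
fixed $N$ and $m=o(d^{1/N})$, Theorem~\ref{thm:hcs} therefore applies to all
but a vanishing fraction of the sign vectors. The rank one inputs of
Theorem~\ref{thm:false} have $\kappa=1$.
\end{remark}

\section{Conclusion}

The collision formulas for CS-E2LSH and CS-SRP follow from the exact
independence of the buckets once their contents are fixed. This argument needs
no joint normal approximation of the sketch, and it also gives the exponential
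rate for long hashcodes. For HCS-E2LSH and HCS-SRP the formulas can fail on
rank one inputs, and they hold for spread inputs. We have not determined the
best dependence on $m$ and $N$ in the definition of a spread vector, nor
whether Corollary~\ref{cor:rate} has a higher order analogue.

\end{document}
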